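\documentclass[12pt]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\title{A Direct Proof of the Variational Formula\\ for Directional Sub-Gamma Scales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen and Wang determined the smallest right and left sub-gamma scales of a
centered infinitely divisible law when the variance factor equals the variance
$V\in(0,\infty)$. Their proofs pass through a signed remainder variable built
from the L\'evy measure. We work directly with the cumulant generating function
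$K$. One rearrangement shows that the right scale is the positive part of
$\sup_{t>0}\{1/t-Vt/(2K(t))\}$, and one Taylor inequality shows that it is
finite exactly when a positive exponential moment exists. Both steps apply to
every centered law with finite nonzero variance. Infinite divisibility is needed
only to rewrite the formula in terms of the remainder. The same two tools
shorten the proofs of their Skellam transition and rare-jump asymptotics. We
also show that the Skellam maximizer is unique in the interior regime.
\end{abstract}

\section{Introduction}

Let $X$ have mean zero and variance $V\in(0,\infty)$, and write
$K_X(t)=\log\E e^{tX}$. Call $c\geq0$ \emph{feasible} if the right sub-gamma
bound
\begin{equation}
 K_X(t)\leq\frac{Vt^2}{2(1-ct)},\qquad 0<t<1/c,
 \label{eq:subgamma}
\end{equation}
holds. Such bounds underlie Bernstein's inequality \citep{blm}. The right scale
$c_+(X)$ is the infimum of the feasible values, and the left scale is
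$c_-(X)=c_+(-X)$. Put $\tau_\pm(X)=\sup\{t\geq0:K_X(\pm t)<\infty\}$. Our
conventions are $\inf\emptyset=1/0=\infty$, $1/\infty=0$ and $x_+=\max\{x,0\}$.

Suppose that $X$ is infinitely divisible, with Gaussian variance $a$ and L\'evy
measure $\nu$. The L\'evy--Khintchine formula then reads
\begin{equation}
 K_X(t)=\frac{at^2}{2}+\int(e^{tx}-1-tx)\,\nu(\mathrm{d}x),
 \qquad V=a+\int x^2\,\nu(\mathrm{d}x),
 \label{eq:lk}
\end{equation}
where the first identity holds in $[0,\infty]$ for every real $t$
\citep[Theorems 25.3 and 25.17, Example 25.12]{sato}. This is the only result
about infinite divisibility that we use. Let $Y$ have law
$\{a\delta_0+x^2\nu(\mathrm{d}x)\}/V$, and let $B$ be independent of $Y$ with
density $2(1-b)$ on $(0,1)$. The signed remainder is $R=BY$, and
$M_R(t)=\E e^{tR}$. The main theorem of \citet[Theorem 3.1]{cwa} states that
\begin{equation}
 c_\pm(X)=\max\Bigl\{0,\ \sup_{t>0}\frac{1-M_R(\pm t)^{-1}}{t}\Bigr\},
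 \label{eq:cw}
\end{equation}
that a finite scale is itself feasible, and that $c_\pm(X)<\infty$ exactly when
$\tau_\pm(X)>0$.

Versions of \eqref{eq:cw} have been proved for spectrally positive laws
\citep[Theorem 3.1]{chen}, for random vectors \citep[Theorem 2.4]{cwb}, and for
other variance factors \citep[Theorem 3.3 and Proposition 3.4]{cwc}. Each of
these proofs first factors $K_X$ through $M_R$ and then establishes the two
inequalities in the formula separately. Among related problems, \citet{skorski}
optimized the Bernstein scale of beta laws at the true variance, and
\citet{amn} studied the optimal sub-Gaussian proxy of bounded laws by
maximizing $2K_X(t)/t^2$.

We solve the envelope for its parameter in terms of $K_X$, as in the
sub-Gaussian problem. Taking reciprocals in \eqref{eq:subgamma} gives an
inequality that holds automatically for $t\geq1/c$. The range of $t$ then no
longer depends on $c$, and the feasible set can be read off. Finiteness follows
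from Bernstein's classical device of expanding $\E e^{tX}$
\citep[Section 2.8]{blm}. Neither step uses $\nu$ or $R$.

Working with $K_X$ saves more in the two longest proofs of \citet{cwa}, which
concern the centered Skellam law with a fraction $p$ of positive jumps. The
threshold $p_+=(2+\sqrt3)/4$ is read from the signs in a single power series.
The asymptotics as $p\downarrow0$ need only leading terms, yet they come out in
the sharper form
\[
 1/c_+=\log(1/p)+3\log\log(1/p)+1-\log2+o(1).
\]

Section~\ref{sec:scales} contains the whole proof of the main theorem. The later
sections prove the other six theorems of \citet{cwa}.
Sections~\ref{sec:spectrum} and~\ref{sec:sums} deal with the L\'evy spectrum and
with independent sums, and Sections~\ref{sec:skellam} and~\ref{sec:rare} with
the Skellam family. Section~\ref{sec:discussion} compares the arguments.

\section{Directional scales of a centered law}
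\label{sec:scales}

Strict Jensen's inequality gives $K_X(t)\in(0,\infty]$ for $t\neq0$, so we may
define
\[
 \Psi_\pm(t)=\frac1t-\frac{Vt}{2K_X(\pm t)},\qquad t>0.
\]
We shall use the inequality
\begin{equation}
 e^u-1-u\leq\frac{u^2}{2}+\frac{u^3e^u}{6},\qquad u\in\R.
 \label{eq:taylor}
\end{equation}
It holds because the Lagrange remainder is $u^3e^\xi/6$ with $\xi$ between $0$
and $u$, and $u^3e^\xi\leq u^3e^u$ for either sign of $u$.

\begin{theorem}[Variational formula]
\label{thm:main}
Let $X$ be any centered random variable with variance $V\in(0,\infty)$.
\begin{enumerate}
\item $c_\pm(X)=\max\{0,\sup_{t>0}\Psi_\pm(t)\}$, and this value is feasible for
$\pm X$ whenever it is finite.
\item $c_\pm(X)\geq1/\tau_\pm(X)$, and $c_\pm(X)<\infty$ if and only if
$\tau_\pm(X)>0$.
\item If $X$ is infinitely divisible, then $K_X(t)=\frac12Vt^2M_R(t)$ for all
real $t$. Thus $\Psi_\pm(t)=\{1-M_R(\pm t)^{-1}\}/t$, and part 1 is
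\eqref{eq:cw}.
\end{enumerate}
\end{theorem}

\begin{proof}
In parts 1 and 2 it suffices to treat the plus sign.

1. Taking reciprocals in $(0,\infty]$ turns \eqref{eq:subgamma} into
\[
 1-ct\leq\frac{Vt^2}{2K_X(t)},\qquad\text{that is,}\qquad \Psi_+(t)\leq c.
\]
This is automatic when $ct\geq1$. Hence the feasible values are exactly the
nonnegative upper bounds of $\Psi_+$ on $(0,\infty)$.

2. A feasible $c$ makes $K_X$ finite on $(0,1/c)$, so $c_+\geq1/\tau_+$. If
$\tau_+>0$, choose $s>0$ with $\E e^{2sX}<\infty$. Then $A=\E[X_+^3e^{sX}]$ is
finite, and $c=\max\{1/s,A/(3V)\}$ is feasible: for $0<t<1/c$, inequality
\eqref{eq:taylor} with $u=tX$ gives
\[
 K_X(t)\leq\E e^{tX}-1\leq\frac{Vt^2}{2}+\frac{At^3}{6}
 \leq\frac{Vt^2}{2}(1+ct)\leq\frac{Vt^2}{2(1-ct)}.
\]

3. Taylor's formula with integral remainder says that
$e^{tx}-1-tx=\frac12t^2x^2\,\E e^{tBx}$. Inserting this in \eqref{eq:lk} gives
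$K_X(t)=\frac12Vt^2\,\E e^{tBY}$ by Tonelli's theorem.
\end{proof}

Part 3 is the factorization of \citet[Theorem 2.1]{cwa}, with its usual proof.
Here it only translates notation, and no later argument uses it.

\section{The L\'evy spectrum}
\label{sec:spectrum}

In this section $X$ is centered and infinitely divisible, with
$V\in(0,\infty)$. The first statement is Theorem 3.2 of \citet{cwa}. As in
\citet[Theorem 2.4]{cwb}, we estimate the L\'evy integral directly.

\begin{theorem}[Vanishing scales]
\label{thm:zero}
We have $c_+(X)=0$ if and only if $\nu((0,\infty))=0$, and $c_-(X)=0$ if and
only if $\nu((-\infty,0))=0$. In particular, both scales vanish exactly when $X$
is Gaussian.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:main}, $c_+=0$ means that $K_X(t)\leq Vt^2/2$ for all $t>0$.
If $\nu((0,\infty))=0$, this follows from \eqref{eq:lk} and \eqref{eq:taylor}.
Conversely, since $e^u-1-u\geq u_+^3/6$, it implies
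$t\int x_+^3\,\nu(\mathrm{d}x)\leq3V$ for all $t>0$, so $\nu((0,\infty))=0$.
Apply this to $-X$ for the left scale.
\end{proof}

For completeness we include the rest of their Theorem 2.1, which is not needed
below. The test-function step also occurs in \citet[Theorem 4.3]{chen}.

\begin{proposition}[Law of the remainder]
\label{prop:law}
The variable $R$ has mass $a/V$ at zero. Away from zero it has the continuous
density
\[
 q(\pm r)=\frac2V\int(\pm x-r)_+\,\nu(\mathrm{d}x),\qquad r>0,
\]
and $\nu=Vq''/2$ as distributions on $\R\setminus\{0\}$. Hence $V$ and the law
of $R$ determine $a$, $\nu$ and the law of $X$.
\end{proposition}

\begin{proof}
For bounded Borel $h$, the substitution $r=bx$ gives
\[
 \frac V2\,\E h(R)=\frac a2\,h(0)
 +\int\Bigl(\int_0^x(x-r)h(r)\dd r\Bigr)\nu(\mathrm{d}x).
\]
Exchanging the integrals gives the atom and the density. On each open half-line
$q$ is convex and $q(r)\leq2/|r|$, so $q$ is continuous. If $h=f''$ with
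$f\in C_c^\infty(\R\setminus\{0\})$, the inner integral is $f(x)$, and the
identity becomes $\frac V2\int f''q=\int f\dd\nu$.
\end{proof}

\section{Opposite jumps and bilateral Gamma laws}
\label{sec:sums}

Both sides of \eqref{eq:subgamma} are additive over independent summands. This
yields Theorems 4.3 and 5.2 of \citet{cwa}.

\begin{theorem}[Opposite jumps]
\label{thm:opposite}
Let $X$ and $Z$ be independent and centered, with finite nonzero variances.
Suppose that $Z$ is infinitely divisible and has no positive jumps. Then
\[
 \frac1{\tau_+(X)}\leq\frac1{\tau_+(X+Z)}\leq c_+(X+Z)\leq c_+(X).
\]
In particular, equality holds throughout if $c_+(X)=1/\tau_+(X)$. If $Z$ has no
negative jumps instead, the same holds for $c_-$ and $\tau_-$.
\end{theorem}

\begin{proof}
The first inequality follows from $K_{X+Z}=K_X+K_Z\geq K_X$, and the second from
Theorem~\ref{thm:main}. By Theorem~\ref{thm:zero} every $c\geq0$ is feasible for
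$Z$. Adding the two bounds shows that any value feasible for $X$ is feasible for
$X+Z$. For the left scales, use $-X$ and $-Z$.
\end{proof}

\begin{corollary}[Bilateral Gamma laws]
\label{cor:gamma}
Let $G_\pm$ be independent Gamma variables with shapes $\alpha_\pm>0$ and scales
$\beta_\pm>0$, and let $X=G_+-G_--\E(G_+-G_-)$. Then
$c_\pm(X)=1/\tau_\pm(X)=\beta_\pm$.
\end{corollary}

\begin{proof}
The variable $W=G_+-\E G_+$ has $\tau_+(W)=1/\beta_+$ and, for $0<t<1/\beta_+$,
\[
 K_W(t)=\alpha_+\sum_{n\geq2}\frac{(\beta_+t)^n}{n}
 \leq\frac{\alpha_+\beta_+^2t^2}{2(1-\beta_+t)}.
\]
So $c_+(W)\leq\beta_+$. Apply Theorem~\ref{thm:opposite} to $W$ and
$\E G_--G_-$, and then exchange $G_+$ and $G_-$.
\end{proof}

\section{The Skellam threshold}
\label{sec:skellam}

For $\lambda>0$ and $p\in[0,1]$, let $X_{\lambda,p}$ be the centered difference
of independent Poisson variables with means $\lambda p$ and $\lambda(1-p)$. Put
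$d=2p-1$ and $p_\pm=(2\pm\sqrt3)/4$. The variance is $\lambda$ and the cumulant
generating function is $\lambda K$, where
\begin{equation}
 K(t)=pe^t+(1-p)e^{-t}-1-dt=\cosh t-1+d(\sinh t-t).
 \label{eq:K}
\end{equation}
The right objective is therefore $\Psi_p(t)=1/t-t/(2K(t))$. A value $c\geq0$ is
feasible exactly when
\[
 F_c(t)=\frac{t^2}{2}-(1-ct)K(t)=tK(t)\{c-\Psi_p(t)\}
\]
is nonnegative on $(0,\infty)$. By \eqref{eq:K},
\begin{equation}
 F_c(t)=\sum_{n=3,5,\ldots}(nc-d)\frac{t^n}{n!}
       +\sum_{n=4,6,\ldots}(ncd-1)\frac{t^n}{n!}.
 \label{eq:series}
\end{equation}
This series decides both sides of the transition in \citet[Theorem 6.2]{cwa}.

\begin{theorem}[Skellam scales]
\label{thm:skellam}
We have
\[
 c_+(X_{\lambda,p})=
 \begin{cases}
  0,&p=0,\\
  \max_{t>0}\Psi_p(t),&0<p<p_+,\\
  d/3,&p_+\leq p\leq1.
 \end{cases}
\]
In the middle case the maximum is attained and exceeds $\max\{0,d/3\}$. The left
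scale is $c_-(X_{\lambda,p})=c_+(X_{\lambda,1-p})$, so its transition is at
$p_-=1-p_+$.
\end{theorem}

\begin{proof}
The cubic term of \eqref{eq:series} forces $c_+\geq d/3$, and the inequality is
strict if $d<0$. For $d\geq0$ take $c=d/3$. The cubic term vanishes, the other
odd terms are nonnegative, and the even terms have the signs of $nd^2-3$. If
$4d^2\geq3$, every term is nonnegative and $c$ is feasible. If $4d^2<3$, the
leading term is negative and $c$ is not feasible. A finite $c_+$ is feasible, so
$c_+=d/3$ exactly when $d\geq\sqrt3/2$, that is, when $p\geq p_+$.

By Theorem~\ref{thm:zero}, $c_+=0$ exactly when $p=0$. For $0<p<p_+$ we thus
have $\sup\Psi_p=c_+>\max\{0,d/3\}$. The supremum is attained because $\Psi_p$
is continuous, $\Psi_p(t)\leq1/t$, and
$\Psi_p(t)=\{K(t)-t^2/2\}/\{tK(t)\}\to d/3$ as $t\downarrow0$. Finally,
$-X_{\lambda,p}$ has the law of $X_{\lambda,1-p}$.
\end{proof}

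\citet{cwa} leave uniqueness of the maximizer undecided. Since $F_c$ is an
exponential polynomial, the classical count of real zeros by Rolle's theorem
\citep[Part V, Problem 75]{ps} settles it.

\begin{proposition}[Uniqueness]
For $0<p<p_+$, the function $\Psi_p$ has exactly one global maximizer
$t_p\in(0,\infty)$.
\end{proposition}

\begin{proof}
Take $c=c_+>0$. The entire function $F_c$ vanishes to order at least three at
zero, and to order at least two at each maximizer. Two maximizers would give it
at least seven real zeros, counted with multiplicity. Five applications of
Rolle's theorem would leave at least two for
\[
 \bigl(e^tF_c'''(t)\bigr)''
 =\bigl\{p(ct-1+3c)e^{2t}+(1-p)(1+3c-ct)\bigr\}''
 =4p(ct-1+4c)e^{2t}.
\]
This function has only one zero, and that zero is simple.
\end{proof}

\section{Rare positive jumps}
\label{sec:rare}

The next result contains Theorem 7.1 of \citet{cwa}, which gives the expansion
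of $t_p$ and the relation $c_+\sim1/L$. The proof does not use uniqueness.

\begin{theorem}[Rare-jump expansion]
Let $L=\log(1/p)$. As $p\downarrow0$,
\[
 t_p=L+3\log L-\log2+o(1),\qquad
 \frac1{c_+(X_{\lambda,p})}=t_p+1+o(1).
\]
\end{theorem}

\begin{proof}
Write $t=t_p$, and evaluate $K$ and $K'$ at $t$. From $\Psi_p(t)>0$ and
\eqref{eq:taylor} with $u=\pm t$,
\begin{equation}
 0<K-\frac{t^2}{2}\leq\frac{t^3}{6}\bigl\{pe^t-(1-p)e^{-t}\bigr\}.
 \label{eq:locate}
\end{equation}
Thus $e^{2t}>(1-p)/p$, and $t\to\infty$. By \eqref{eq:K}, $|K-pe^t|\leq1+t$ and
$|K'-pe^t|\leq2$. Since $K>t^2/2$, it follows that $K\sim pe^t\sim K'$. The
equation $\Psi_p'(t)=0$ now gives
\[
 \frac{2K}{t^3}=\frac{K'}{K}-\frac1t\longrightarrow1.
\]
Hence $2pe^t\sim t^3$, or $t=L+3\log t-\log2+o(1)$. This forces $t\sim L$, so
$\log t=\log L+o(1)$ and the first claim follows. For the second, invert
$c_+=1/t-t/(2K)=1/t-\{1+o(1)\}/t^2$.
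\end{proof}

\section{Discussion}
\label{sec:discussion}

The earlier proofs of the variational theorem are already short, and the gain
there lies mainly in what the argument needs. A single equivalence replaces two
implications and the separate treatment of infinite moment generating functions.
For finiteness, \citet{cwa,cwc} use the convexity of $M_R$, which is available
only after the factorization. \citet{cwb} use the estimate \eqref{eq:taylor} for
positive jumps inside the L\'evy integral, with small and large jumps controlled
separately. All three then bound the objective near zero and away from zero.
Applying \eqref{eq:taylor} to $X$ itself produces a feasible scale at once and
removes the hypothesis of infinite divisibility. That hypothesis does matter for
the Gaussian characterization in Theorem~\ref{thm:zero}: a symmetric random sign
has $c_+=c_-=0$, since $\log\cosh t\leq t^2/2$.

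The original proof of Theorem~\ref{thm:opposite} uses a mixture rule for
remainders, a case distinction, and the exponential moments of $Z$. Additivity
and $K_Z\geq0$ replace all three. We claim no simplification for the
factorization itself, for Proposition~\ref{prop:law}, or for
Corollary~\ref{cor:gamma}.

For the Skellam threshold, \citet{cwa} expand the reciprocal of $M_R$ to get one
direction. For the other they compare $M_R$ with a geometric series, by an
induction in each parity class. (Coefficient ratios are used similarly in
\citealp[Proposition 7.1]{chen}. The threshold reappears in
\citealp[Lemma 7.7]{cwc}; our comparison is with the original proof.)
Multiplying by $1-ct$ before expanding reduces both directions to the signs in
\eqref{eq:series}. Their rare-jump proof evaluates the objective at a trial
point chosen from the answer, excludes bounded maximizers by two uniformity
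arguments, and expands $M_R$ and $M_R'$ beyond leading order. Here
\eqref{eq:locate} replaces the first two steps, and $K'\sim K$ replaces the
third.

\end{document}
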